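\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{argmax}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\U{\mathcal{U}}
\def\V{\mathcal{V}}
\def\A{\mathcal{A}}
\newcommand{\otheta}{\overline{\theta}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\ttheta}{\widetilde{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Price}{\mathrm{Price}}
\newcommand{\CR}{\textsf{Chase-Replay}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Sharp Threshold for the Price of Robustness in\\ Best-arm Identification for Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much accuracy a fixed-budget best-arm identification (BAI) algorithm for linear bandits must give up in stationary environments in order to remain correct in non-stationary ones. The algorithm \textsf{P1-RAGE} of Xiong et al.\ can lose a factor polynomial in the dimension $d$, and such a loss is unavoidable against arbitrary drift. We show that one feature of the drift is responsible. We measure it by a signed average $\tau$ of the parameters, called the start-up transient, and compare it with the normalized gap $\gamma$. Robustness to all environments with $\tau\le\beta\gamma$ costs a worst-case factor in the stationary error exponent of $\Theta(1)$ if $\beta<1$, $\Theta(d^{1/4})$ if $\beta=1$, and $\Theta(d^{1/2})$ if $\beta>1$. Our bounds match up to constants throughout the transition. The transient vanishes for seasonal drift of unknown period and any amplitude, for polynomial trends, and for arbitrary drift with no linear trend. The upper bound comes from \CR, which makes any stationary algorithm robust on any arm set. We also prove that a constant price requires polynomially many updates of the sampling distribution.
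\end{abstract}

\section{INTRODUCTION}

An adaptive A/B test saves traffic by moving it away from treatments that look poor. The saving is largest when there are many treatments, as in multivariate tests, where a linear model ties the treatments together. It also carries a risk. User behavior changes during a test, and a treatment that was dismissed on the first day may be the one with the highest average reward over the whole experiment.

Best-of-both-worlds algorithms insure against this risk. \citet{abbasi2018} designed one for multi-armed bandits, and \citet{xiong2024} designed \textsf{P1-RAGE} for linear bandits. Both find the best arm on average under arbitrary drift, and both can be much faster than non-adaptive sampling when there is no drift. The insurance is expensive, however. With $K$ arms, every such algorithm loses a factor of order $\sqrt K$ in its error exponent on some stationary instance \citep{abbasi2018}. This is the reason that \citet{xiong2024} give for the gap between their stationary guarantee and the optimal one.

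The drift that an experimenter expects is large but has some structure, such as daily and weekly cycles or a slow trend. We ask how far the stationary guarantee can be improved while robustness to such drift is kept, and exactly where improvement becomes impossible.

A special case shows the form of the answer. Take $K$ treatments with arbitrary bounded mean rewards. For each pair, fit a least-squares line to the difference of their means over time. Require robustness whenever every fitted line moves, over the whole experiment, by at most $6\beta$ times the gap between the two best treatments. Nothing else is assumed about the drift. Then the factor that must be lost in stationary environments is
\[
\Theta(1)\ \text{ if }\beta<1,\qquad \Theta(K^{1/4})\ \text{ if }\beta=1,\qquad \Theta(K^{1/2})\ \text{ if }\beta>1.
\]
The upper bounds hold for every arm set in $\R^d$, with $d$ in place of $K$. They also hold when the linear fit is replaced by any member of a large family of tests, which the learner need not know. For fixed $\beta<1$, the stationary exponent of \emph{any} algorithm and the non-stationary exponent guaranteed by \textsf{P1-RAGE} are attained together, up to constants.

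Section \ref{sec:related} reviews earlier work and Section \ref{sec:prelim} defines the problem. Section \ref{sec:lower} gives the lower bound and Section \ref{sec:upper} the matching algorithm. Section \ref{sec:examples} contains examples and two further lower bounds, and Section \ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{RELATED WORK}
\label{sec:related}

Stationary BAI in linear bandits was introduced by \citet{soare2014}, and its fixed-confidence complexity was determined up to logarithms by \citet{fiez2019}. Fixed-budget algorithms include \textsf{Peace} \citep{katz2020} and, for multi-armed bandits, sequential halving \citep{karnin2013}. Our algorithm uses any such method as a black box.

\textbf{Best of both worlds.} The closest works are \citet{abbasi2018} and \citet{xiong2024}. The former proves the $\sqrt K$ loss against arbitrary drift and matches it up to logarithms for multi-armed bandits. Our lower bounds build on its construction, in which a rarely sampled arm improves early in the experiment. More recently, \citet{maynard2026} found the optimal non-stationary exponent for each arm set, using a non-adaptive algorithm. They do not treat the trade-off with stationary performance. None of these works studies how the trade-off depends on the class of drifts.

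\textbf{Restricted models of drift.} Seasonal rewards have been studied for regret minimization \citep{chen2020}. Identification has been studied with exogenous time variation \citep{qin2022}, piecewise stationary parameters \citep{hou2024}, shifting means \citep{zierahn2026} and adversarial corruptions \citep{zhong2021}. A corruption budget bounds the sum of the absolute deviations from a stationary model. Our condition bounds one signed sum, so it allows deviations of constant size in every round, however small the gap is.

\textbf{Techniques.} Finding a candidate and then verifying it goes back at least to \citet{karnin2016}. \citet{bubeck2012} switch to an adversarial method when a consistency test fails, and \citet{degenne2019} use no-regret learners in pure exploration. Our new ingredient is a consistency test whose false-alarm exponent does not depend on the dimension. Its analysis rests on a property that resembles, in reversed time, that of self-contracted curves \citep{daniilidis2010}.

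\section{PRELIMINARIES}
\label{sec:prelim}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, and $(n,n']$ for the integers $n+1,\dots,n'$. For a distribution $\lambda$ on the arm set, $A(\lambda)=\sum_x\lambda_xxx^\top$. We write $\|v\|_A^2=v^\top Av$. The G-optimal design $\lambda^*$ satisfies $\|x\|^2_{A(\lambda^*)^{-1}}\le d$ for every arm $x$ \citep{kiefer1960}.

\subsection{Problem Formulation}

We use the protocol of \citet{xiong2024}. The arm set $\X$ has $K\ge2$ elements and spans $\R^d$. The environment fixes $\theta_1,\dots,\theta_T$ in advance, with $|x^\top\theta_t|\le1$ for all $x\in\X$. In round $t$ the learner plays $x_t$ and observes $r_t=x_t^\top\theta_t+\epsilon_t$. The noise is drawn independently from a zero-mean law on $[-1,1]$. This law may depend on the round and the arm, so binary rewards are allowed. An environment is \emph{stationary} if the reward law of each arm does not depend on $t$.

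Let $\otheta_n=\frac1n\sum_{t\le n}\theta_t$. The best arm $x_{(1)}=\argmax_xx^\top\otheta_T$ is assumed unique. The gaps are $\Delta_x=(x_{(1)}-x)^\top\otheta_T$, and $\Delta_{(1)}$ is the smallest positive one. The learner errs if its recommendation $x_{J_T}$ is not $x_{(1)}$.

\subsection{The Price of Robustness}

The complexity of a stationary instance is
\[
\rho^*(\theta)=\inf_\lambda\max_{x\ne x_{(1)}}\frac{\|x-x_{(1)}\|^2_{A(\lambda)^{-1}}}{\Delta_x^2}.
\]
\textsf{P1-RAGE} has error at most $K\exp(-cT\Delta_{(1)}^2/d)$ in every environment. Its stationary guarantee has exponent $c/H_{\textsf{P1-RAGE}}$, where, after dropping logarithms and an additive term,
\begin{equation}
\label{eq:p1rage}
H_{\textsf{P1-RAGE}}(\theta)\gtrsim\inf_\lambda\max_{x\ne x_{(1)}}\frac{\|x-x_{(1)}\|^2_{A(\lambda)^{-1}}}{\Delta_{(1)}\Delta_x}.
\end{equation}

An algorithm $\A$ is a family of strategies indexed by the budget. In a stationary environment $\nu$, let $\mathrm{err}_\A(T)$ be its error probability and let $e_\A(\nu)=\liminf_T-\frac1T\log\mathrm{err}_\A(T)$. We call $\A$ \emph{robust to} a class $\mathcal C$ of environments if, for each $\Delta>0$, its worst error over the environments in $\mathcal C$ with horizon $T$ and $\Delta_{(1)}\ge\Delta$ tends to zero as $T\to\infty$.

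Define $\Price_d(\mathcal C)$ as the infimum of all $p$ with the following property. For every arm set in $\R^d$ and every algorithm $\A$, some algorithm $\A'$ is robust to $\mathcal C$ and satisfies
\[
e_{\A'}(\nu)\ge\frac1p\min\Big\{e_\A(\nu),\frac1{\rho^*(\theta)}\Big\}\quad\text{for every stationary $\nu$ with parameter $\theta$.}
\]
The cap $1/\rho^*$ removes the advantage of algorithms that simply guess the answer.

\subsection{The Start-up Transient}

Let $\|v\|_\X=\min\{\sum_x|b_x|:v=\sum_xb_xx\}$ be the norm of \citet{elfving1952}. The directions that compare other arms with $x$, and the associated seminorm, are
\[
\U_x=\Big\{\frac{x'-x}{\|x'-x\|_\X}:x'\in\X\setminus\{x\}\Big\},\qquad \U=\bigcup_{x\in\X}\U_x,\qquad \|v\|=\max_{u\in\U}u^\top v.
\]
Note that $\U=-\U$, $|\U|\le K^2$ and $\|\theta_t\|\le1$. The \emph{normalized gap} is $\gamma=\min_{x\ne x_{(1)}}\Delta_x/\|x-x_{(1)}\|_\X$. It satisfies
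\begin{equation}
\label{eq:gamma}
\Delta_{(1)}/2\le\gamma\le1,\qquad \gamma^2\ge1/\rho^*(\otheta_T).
\end{equation}
For the last inequality, the identity $v=\sum_x\lambda_x(x^\top A(\lambda)^{-1}v)x$ and Cauchy--Schwarz give $\|v\|_\X\le\|v\|_{A(\lambda)^{-1}}$. For the standard basis, $\|v\|=(\max_iv_i-\min_iv_i)/2$ and $\gamma=\Delta_{(1)}/2$.

Fix a constant $B\ge2$. A \emph{test} is a sequence $\psi\in\R^T$ with
\[
\psi_1=1,\qquad\sum_{t=1}^T\psi_t=0,\qquad\sum_{s<t}|\psi_{s+1}-\psi_s|\le\frac{Bt}T\quad\text{for all }t\in[T].
\]
The \emph{start-up transient} of an environment, and the class that it defines, are
\[
\tau=\min_{\text{tests }\psi}\Big\|\frac1T\sum_{t=1}^T\psi_t\theta_t\Big\|,\qquad \mathcal C_\beta=\{\text{environments with }\tau\le\beta\gamma\}.
\]
Here $\beta\in[0,\infty]$, and $\mathcal C_\infty$ contains all environments. Every test is close to one in the first rounds. So if an otherwise constant parameter is shifted by $v$ during the first $n\ll T$ rounds, then $\tau\approx n\|v\|/T$. Drift that recurs later can be cancelled by a suitable test, as Section \ref{sec:examples} shows.

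The linear sequence $\psi^{\rm lin}_t=(T+1-2t)/(T-1)$ is always a test. Let $\mathcal L_\beta\subseteq\mathcal C_\beta$ be the class in which $\|\frac1T\sum_t\psi^{\rm lin}_t\theta_t\|\le\beta\gamma$. This average is $-(T+1)/6$ times the least-squares slope of $\theta_t$, so $\mathcal L_\beta$ is the class described in the introduction.

Our results are stated in terms of
\begin{equation}
\label{eq:P}
\eps=\min\big\{1,\max\{|\beta-1|,d^{-1/4}\}\big\},\qquad
P=P(\beta,d)=\begin{cases}1/\eps&\text{if }\beta\le1,\\ \eps\sqrt d&\text{if }\beta>1.\end{cases}
\end{equation}
We always have $1/\eps\le P\le\sqrt d$. The two formulas agree when $|\beta-1|\le d^{-1/4}$.

\section{A LOWER BOUND FOR ENVIRONMENTS WITH A BOUNDED TREND}
\label{sec:lower}

All our lower bounds use one family of stationary instances. Let $d\ge16$ and $\X=\{\mathbf e_1,\dots,\mathbf e_d\}$, with rewards in $\{-\frac12,\frac12\}$. Let $0<\Delta\le1/(4\sqrt d)$ and $g=\Delta\sqrt d$. For $i=2,\dots,d$, the instance $\theta^i$ gives mean $\Delta$ to arm $i$, mean $0$ to arm $1$, and mean $\Delta-g$ to all other arms.

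These instances are easy without robustness. Putting mass $1/4$ on each of arms $1$ and $i$, and spreading the rest evenly, shows that $\rho^*(\theta^i)\le8/\Delta^2$. Let $\A_0$ spend half of its budget evenly on arms $2,\dots,d$, and the other half comparing the empirical winner with arm $1$. Hoeffding's inequality gives exponents at least $\Delta^2/4$ and $\Delta^2/8$ for the two stages. Hence
\begin{equation}
\label{eq:easy}
\min\{e_{\A_0}(\theta^i),1/\rho^*(\theta^i)\}\ge\Delta^2/8\qquad\text{for every }i.
\end{equation}

\begin{theorem}[Lower bound]
\label{thm:lower}
For every $\beta\in[0,\infty]$, every algorithm $\A'$ that is robust to $\mathcal L_\beta$ satisfies
\[
\min_ie_{\A'}(\theta^i)\le\frac{44\Delta^2}{P(\beta,d)}.
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. As in \citet{abbasi2018}, arm $i$ hides among the poor arms for a fraction $\alpha$ of the horizon and then jumps to its value under $\theta^i$. A robust algorithm must recommend arm $1$ after such a history. Noise produces the same history under $\theta^i$ with probability $\exp(-O(\alpha T\Delta^2))$. The trend constraint limits how early the jump can be, and it permits $\alpha\approx2/P$.

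It is not evident that this bound is tight. Even $\mathcal L_0$ contains drifts that change the best arm and are confined to a very short initial segment, since they may oscillate within that segment. The next section shows that all such drifts can be detected.

\section{A ROBUST ALGORITHM THAT MATCHES THE LOWER BOUND}
\label{sec:upper}

\CR\ has an early stage of $N=aT$ rounds and a late stage. In the early stage a stationary algorithm $\A$ proposes a candidate $\hat x$. The late stage checks the candidate. If the check fails, the algorithm returns the best arm according to a G-optimal estimate, as in \citet{xiong2024}.

\textbf{Stationary environments.} A false rejection must be much less likely than an error of the G-optimal estimate, whose variance is of order $d$ per round. We therefore use that estimate mainly to choose directions, and we measure the chosen directions with separate pulls. Given $v=\sum_xb_xx$ with $\sum_x|b_x|\le1$, the operation $\textsf{Probe}(v)$ plays $x$ with probability $|b_x|$ and returns $4\,\mathrm{sign}(b_x)r_t$. With the remaining probability it plays any arm and returns $0$. Its output lies in $[-8,8]$ and has mean $4v^\top\theta_t$.

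\textbf{Non-stationary environments.} A no-regret learner can find a challenger that beats $\hat x$ in the late stage. The difficulty is the early stage, when $\hat x$ is not yet known. There the algorithm \emph{chases} the direction in which the parameter is moving away from its own past average. In the late stage it \emph{replays} the same directions. If the two sets of measurements agree, then the early cumulative drift cannot have grown large and shrunk again (Lemma \ref{lem:noreturn}). Such drift cannot cancel against any test, so its effect on the average is at most about $\tau$.

The chasing subroutine is exponential weights \citep{freund1997}, run on unbiased estimates $\ttheta_t$ of $\theta_t$. We write $\htheta_n=\frac1n\sum_{t\le n}\ttheta_t$, and $m_n(u)$ for $u^\top\htheta_n$ clipped to $[-1,1]$.

\begin{algorithm}[ht]
\caption{Chase-Replay}
\label{alg:main}
\begin{algorithmic}[1]
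\STATE \textbf{Input:} budget $T$; arm set $\X$; algorithm $\A$; constant $B$; a power of two $N$; weight $\omega\in[0,1]$
\STATE Set $v_1=0$. For $n=1,2,4,\dots,N/2$, generate $v_t$ online on $(n,2n]$ by $\textsf{Chase}(\U,m_n)$
\FOR{$t=1,\dots,T$}
\STATE Set $\ttheta_t,o_t^{(2)},o_t^{(3)},o_t^{(4)}$ to zero. Draw a role in $\{1,2,3,4\}$ and $\sigma_t\in[N]$, uniformly and independently
\STATE Role 1: play $x_t\sim\lambda^*$ and set $\ttheta_t=4A(\lambda^*)^{-1}x_tr_t$
\STATE Role 2: set $o_t^{(2)}=\textsf{Probe}(v_t)$
\STATE Role 3 or 4, $t\le N$: give the round to $\A$, run with budget $N/4$ (play any arm if it has finished)
\STATE Role 3, $t>N$: set $o_t^{(3)}=\textsf{Probe}(v_{\sigma_t})$
\STATE Role 4, $t>N$: set $o_t^{(4)}=\textsf{Probe}(y)$
\IF{$t=N$}
\STATE Let $\hat x$ be the output of $\A$ (any arm if it has not finished), and let $y\in\argmax_{u\in\U_{\hat x}}m_N(u)$
\STATE Generate $v_t$ online on $(N,T]$ by $\textsf{Chase}(\U_{\hat x},0)$
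\ENDIF
\ENDFOR
\RETURN $\hat x$ if the statistic $\widehat D$ defined below is at most $0$, and $\argmax_xx^\top\htheta_T$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Chase}
\begin{algorithmic}[1]
\STATE \textbf{Input:} directions $\V\subseteq\U$; offsets $m:\V\to[-1,1]$; a window $(n_0,n_0+n]$
\STATE Set $\eta=\frac19\sqrt{\log K/(dn)}$
\STATE In round $t$, output $v_t=\sum_{u\in\V}p_t(u)u$, where $p_t(u)\propto\exp\big(\eta\sum_{s=n_0+1}^{t-1}(u^\top\ttheta_s-m(u))\big)$
\end{algorithmic}
\end{algorithm}

Let $a=N/T$, and let $\theta_+=\frac1{T-N}\sum_{t>N}\theta_t$ be the late average. The check uses four quantities and their estimates:
\begin{align*}
M&=\frac1{T-N}\sum_{t>N}v_t^\top\theta_t,&
\widehat M&=\frac1{T-N}\sum_{t>N}o^{(2)}_t,\\
F&=a\,y^\top\otheta_N,&
\widehat F&=a\,m_N(y),\\
Y&=\max_{j}\frac1T\Big|\sum_{t=N+1}^jy^\top(\theta_t-\theta_+)\Big|,&
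\widehat Y&=\max_{j}\frac1T\Big|\sum_{t=N+1}^j(o_t^{(4)}-\bar o^{(4)})\Big|,\\
Z&=\max_{k,j}\frac1{NT}\Big|\sum_{s=1}^k\sum_{t=N+1}^jv_s^\top(\theta_s-\theta_t)\Big|,&
\widehat Z&=\max_{k,j}\frac1T\Big|\frac{j-N}N\sum_{s=1}^ko_s^{(2)}-\sum_{t=N+1}^j\mathbf 1\{\sigma_t\le k\}o_t^{(3)}\Big|.
\end{align*}
Here $k\in[N]$, $j\in(N,T]$, and $\bar o^{(4)}$ is the average of $o_t^{(4)}$ over $(N,T]$. The quantities $M$ and $F$ measure the late and early advantage of the challengers over $\hat x$. The quantities $Y$ and $Z$ vanish in stationary environments. We set
\[
D=(1-\omega a)M+\omega F+3BY+6BZ,
\]
and define $\widehat D$ by the same formula with hats. From now on, $c$ and $C$ denote positive constants that depend only on $B$.

\begin{theorem}[Error probability of \CR]
\label{thm:upper}
Fix any arm set and any algorithm $\A$, and let $4\le N\le T/(8B)$. In every stationary environment,
\[
\P(J_T\ne(1))\le\mathrm{err}_\A(N/4)+CK^2T\exp\Big(-\frac{cT}{(1/a+\omega^2ad)\,\rho^*(\theta)}\Big).
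\]
In every environment in which $\zeta=\gamma-\frac{1-\omega}{1-4Ba}\,\tau$ is positive,
\[
\P(J_T\ne(1))\le CK^2T\exp\Big(-\frac{cT\zeta^2}{d+1/a}\Big).
\]
\end{theorem}

\textbf{Parameter choice of \CR.} Given $\beta$ and $T\ge32BP$, let $N$ be the largest power of two that is at most $T/(8BP)$. Take $\omega=0$ if $\beta\le1-d^{-1/4}$, and $\omega=\min\{1,2\eps\}$ otherwise. This gives our main result. Both theorems are proved in Appendix \ref{app:upper}.

\begin{theorem}[The price of robustness]
\label{thm:price}
With these parameters, $N/4\ge T/(64BP)$, and the error probability of \CR\ is at most
\begin{align*}
&\mathrm{err}_\A(N/4)+CK^2T\exp\big(-cT/(P\rho^*(\theta))\big)&&\text{in stationary environments,}\\
&CK^2T\exp\big(-c\eps^2T\Delta_{(1)}^2/d\big)&&\text{in every environment of }\mathcal C_\beta.
\end{align*}
For all $d\ge16$ and $\beta\in[0,\infty]$,
\[
\tfrac1{352}P(\beta,d)\le\Price_d(\mathcal L_\beta)\le\Price_d(\mathcal C_\beta)\le C\,P(\beta,d).
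\]
\end{theorem}

For fixed $\beta<1$, both $P$ and $1/\eps$ are bounded by constants. The complexity \eqref{eq:p1rage} can then be replaced by that of any stationary algorithm, plus $O(\rho^*)$, while the exponent $\Delta_{(1)}^2/d$ is kept on $\mathcal C_\beta$. For fixed $\beta>1$, robustness to the small class $\mathcal L_\beta$ already has the same price as robustness to everything.

\begin{remark}[Arbitrary drift]
For $\beta=\infty$, the theorem shows that full robustness costs at most $O(\sqrt d)$ on every arm set. The bound \eqref{eq:p1rage} can lose more. Take the benchmark of \citet{soare2014}, where $\X$ is the basis together with $\cos(\chi)\mathbf e_1+\sin(\chi)\mathbf e_2$. Let $\theta=\mathbf e_1$ and $\Delta_{(1)}=1-\cos\chi\le1/d$. Mass $1/4$ on each of $\mathbf e_1,\mathbf e_2$, with the rest spread evenly, gives $\rho^*=O(1/\Delta_{(1)})$. The arms $\mathbf e_3,\dots,\mathbf e_d$ make the right side of \eqref{eq:p1rage} at least $(d-2)/\Delta_{(1)}$.
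\end{remark}

\textbf{Limitations.} The price is a worst case over arm sets and instances, and our lower bounds use the standard basis. For $\beta=\infty$, \textsf{P1-RAGE} has the better guarantee on some instances. Near $\beta=1$, our non-stationary exponent loses the factor $\eps^2$, which is $d^{-1/2}$ at the threshold. We do not know whether this loss is necessary. We have not optimized constants or evaluated the algorithm empirically.

\section{EXAMPLES AND FURTHER LOWER BOUNDS}
\label{sec:examples}

In the first two examples $\tau=0$, whatever the ratio of the drift's amplitude to the gap. Robustness to them therefore has constant price. The algorithm is told only $B$.

\textbf{Trend and seasonality example.} Suppose that during the first $(r+2)L\le T$ rounds, $\theta_t$ is a polynomial in $t$ of degree at most $r$ plus an $L$-periodic sequence. It may be arbitrary afterwards. Let $\psi_t=(-1)^i\binom{r+1}i$ on $(iL,(i+1)L]$ for $i=0,\dots,r+1$, and let $\psi_t=0$ later. This sequence computes a finite difference of order $r+1$ with step $L$, so $\sum_t\psi_t\theta_t=0$. It is constant up to time $L$ and has total variation at most $2^{r+2}$. It is thus a test when $B\ge2^{r+2}T/L$.

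Any period of at most $T/2$ has a multiple in $(T/4,T/2]$, so $B=16$ covers all these periods at once. The sinusoidal drifts in the experiments of \citet{xiong2024} have this form. Their malicious example is constant up to time $T/3$ and is covered by $B=25$.

\textbf{Superposed cycles example.} For $B\ge2\pi$, the sequence $\psi_t=\cos(2\pi(t-1)/T)$ is a test. It is orthogonal to every sequence whose period is a proper divisor of $T$. Hence $\tau=0$ for any sum of such cycles, however many there are.

\textbf{General linear constraints.} A vanishing cosine coefficient thus removes the price of robustness. The next result shows that a vanishing sine coefficient does not reduce it at all. It settles every finite family of Lipschitz constraints of this kind.

\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
Let $f_1,\dots,f_q$ be Lipschitz functions on $[0,1]$ with integral zero. Let $\mathcal F$ be the class of environments with $\sum_tf_j(t/T)(\theta_t-\otheta_T)=0$ for all $j$. As $d\to\infty$,
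\[
\Price_d(\mathcal F)=\begin{cases}O(1)&\text{if }f_j(0)\ne0\text{ for some }j,\\ \Theta(\sqrt d)&\text{if }f_j(0)=0\text{ for all }j.\end{cases}
\]
\end{theorem}

\textbf{Infrequent updates.} \citet{xiong2024} implement their algorithms with logarithmically many updates of the sampling distribution, while \CR\ updates in every round. Frequent updates turn out to be necessary. An \emph{$R$-batch} algorithm divides the horizon in advance into $R$ intervals. Its pulls in each interval depend only on its internal randomness and on the rewards from earlier intervals.

\begin{theorem}[Lower bound for batched algorithms]
\label{thm:batch}
Consider the instances of Section \ref{sec:lower} with $\Delta\le1/(112R^2\sqrt d)$. Every $R$-batch algorithm $\A'$ that is robust to $\mathcal L_0$ satisfies
\[
\min_ie_{\A'}(\theta^i)\le6000\,R^3d^{-1/4}\Delta^2.
\]
\end{theorem}

By \eqref{eq:easy}, a constant price requires $R=\Omega(d^{1/12})$ batches, although two suffice on these instances without robustness. Both theorems are proved in Appendix \ref{app:lower}.

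\section{CONCLUSIONS AND FUTURE WORK}
\label{sec:conclusion}

We have determined the worst-case price of robustness as a function of the start-up transient that must be tolerated. The price is constant below the gap, of order $d^{1/4}$ at the gap, and of order $\sqrt d$ above it. The transition takes place in a window of relative width $d^{-1/4}$.

Three questions remain. Can the factor $\eps^2$ be removed from the non-stationary exponent? Can $d/\Delta_{(1)}^2$ be replaced by the arm-set-dependent complexity of \citet{maynard2026} at the same price? How many batches are needed for a constant price?

\appendix

\section{ERROR PROBABILITY OF ALGORITHM \ref{alg:main}}
\label{app:upper}

\subsection{Concentration}

\begin{lemma}
\label{lem:event}
Fix any environment and any $\ell\ge\log(2K)$. With probability at least $1-CK^2Te^{-\ell}$, the following hold.
\begin{enumerate}
\item[(E1)] For all $n\le T$ and $u\in\U$, $|m_n(u)-u^\top\otheta_n|\le21\sqrt{d\ell/n}$.
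\item[(E2)] For every call $\textsf{Chase}(\V,m)$ on a window of length $n$, every initial segment $I$ of the window, and every $u\in\V$,
\[
\sum_{t\in I}\big(u^\top\theta_t-m(u)\big)\le\sum_{t\in I}\big(v_t^\top\theta_t-\langle p_t,m\rangle\big)+C\sqrt{dn\ell}.
\]
\item[(E3)] $|\widehat D-D|\le C\sqrt{(1/a+\omega^2ad)\ell/T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following form of the inequality of \citet{freedman1975}. Suppose that $n$ martingale differences are bounded in absolute value by $b$ and have conditional variances at most $\sigma^2$. Then, with probability at least $1-2e^{-\ell}$, all their partial sums are at most $\sqrt{2n\sigma^2\ell}+\frac23b\ell$ in absolute value. Taking $b=18d$ and $\sigma^2=34d$ gives:
\begin{quote}
$(*)$ Let $n\ge d\ell$. Take $n$ adapted variables bounded in absolute value by $9d$, with conditional second moments at most $34d$. With probability at least $1-2e^{-\ell}$, every partial sum is within $21\sqrt{dn\ell}$ of the corresponding sum of conditional means.
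\end{quote}
Every $u\in\U$ has $\|u\|_\X=1$, so $\|u\|^2_{A(\lambda^*)^{-1}}\le d$. Also $|r_t|\le2$, and role 1 has probability $1/4$. Hence $u^\top\ttheta_t$ has conditional mean $u^\top\theta_t$, absolute value at most $8d$, and conditional second moment at most $16d$.

\textbf{(E1).} If $n<d\ell$, the claim holds because both numbers lie in $[-1,1]$. Otherwise apply $(*)$ and note that clipping can only reduce the error.

\textbf{(E2).} If $n<d\ell$, the two sums differ by at most $4n\le4\sqrt{dn\ell}$. Otherwise, condition on the history before the window, which fixes $\V$ and $m$. Put $G_t(u)=u^\top\ttheta_t-m(u)$. Then $|G_t(u)|\le9d$, its conditional second moment is at most $34d$, and $\eta\le1/(9d)$. Apply $e^z\le1+z+z^2$, valid for $|z|\le1$, to the potential $\sum_u\exp(\eta\sum_tG_t(u))$. This gives
\[
\sum_{t\in I}G_t(u)\le\sum_{t\in I}\langle p_t,G_t\rangle+\frac{2\log K}\eta+\sum_{t\in I}\eta\langle p_t,G_t^2\rangle.
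\]
Statement $(*)$ applies to all three sums. For the last one, use $0\le\eta\langle p_t,G_t^2\rangle\le\langle p_t,|G_t|\rangle$ and Jensen's inequality. Replacing the terms by their conditional means gives (E2) with error at most
\[
63\sqrt{dn\ell}+2\log K/\eta+34\eta dn\le C\sqrt{dn\ell}.
\]

\textbf{(E3).} The vector $v_t$ is determined before round $t$, and $y$ is determined by round $N$. So $o_t^{(2)}$ has conditional mean $v_t^\top\theta_t$. For $t>N$, the conditional mean of $o_t^{(4)}$ is $y^\top\theta_t$, and that of $\mathbf 1\{\sigma_t\le k\}o_t^{(3)}$ is $\frac1N\sum_{s\le k}v_s^\top\theta_t$. All these variables lie in $[-8,8]$.

By the maximal Azuma--Hoeffding inequality, the centered partial sums of $n$ such variables stay within $12\sqrt{n\ell}$, except with probability $2e^{-\ell}$. Apply this to $o^{(2)}$ in each stage, to $o^{(4)}$, and to the replay sequence for each $k\le N$. We get
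\[
|\widehat M-M|+|\widehat Y-Y|\le C\sqrt{\ell/T},\qquad|\widehat Z-Z|\le12\sqrt{\ell/N}+12\sqrt{\ell/T}.
\]
By (E1), $|\widehat F-F|\le21\sqrt{ad\ell/T}$. These bounds give (E3).

We have used $O(K^2T)$ events in total, so a union bound completes the proof.
\end{proof}

\subsection{Properties of \textsf{Chase}}

The next lemma is deterministic. Its reference point $\phi$ is arbitrary. In particular, it may depend on the future parameters, which the learner has not seen when it chooses the directions $v_s$.

\begin{lemma}
\label{lem:noreturn}
Suppose that (E1) and (E2) hold. For any $\phi\in\R^d$, define
\[
X_t=\sum_{s\le t}(\theta_s-\phi),\qquad W_t=\sum_{s\le t}v_s^\top(\theta_s-\phi),\qquad W^*=\max_{t\le N}|W_t|.
\]
Then
\[
\max_{t\le N}\|X_t\|\le3\|X_N\|+8W^*+C\sqrt{dN\ell}.
\]
\end{lemma}

\begin{proof}
Fix an early window $(n,2n]$ and a round $t$ in it. By (E1), replacing $m_n(u)$ with $u^\top\otheta_n$ on both sides of (E2) costs at most $42\sqrt{dn\ell}$. Maximizing over $u\in\U$ gives
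\[
\Big\|\sum_{s=n+1}^t(\theta_s-\otheta_n)\Big\|\le\sum_{s=n+1}^tv_s^\top(\theta_s-\otheta_n)+E_n,\qquad E_n=C\sqrt{dn\ell}.
\]
Substitute $\otheta_n=\phi+X_n/n$. Since $v_s$ is a convex combination of elements of $\U$, we have $|v_s^\top X_n|\le\|X_n\|$. Therefore
\begin{equation}
\label{eq:window}
\Big\|X_t-\frac tnX_n\Big\|\le W_t-W_n+\frac{t-n}n\|X_n\|+E_n.
\end{equation}
At $t=2n$, the left side is at least $2\|X_n\|-\|X_{2n}\|$, so
\[
\|X_n\|\le\|X_{2n}\|+W_{2n}-W_n+E_n.
\]
Let $E$ be the sum of $E_n$ over the early windows. It is a geometric sum, so $E\le C\sqrt{dN\ell}$. Telescoping gives $\|X_n\|\le\|X_N\|+2W^*+E$ for every power of two $n\le N$, including $n=1$. For $t\in(n,2n]$, inequality \eqref{eq:window} now gives
\[
\|X_t\|\le3\|X_n\|+2W^*+E\le3\|X_N\|+8W^*+4E.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:certificate}
Suppose that (E1) and (E2) hold. Then, whichever candidate $\hat x$ was proposed,
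\[
\max_{u\in\U_{\hat x}}u^\top\otheta_T\le D+\frac{1-\omega}{1-4Ba}\,\tau+C\sqrt{\frac{d\ell}T}.
\]
\end{lemma}

\begin{proof}
Write $\delta=\sqrt{d\ell/T}$ and $\kappa=Ba\le1/8$. Let $\psi$ be a test that attains $\tau$.

\textbf{Choice of the reference point.} The variation of $\psi$ on $[N]$ is at most $\kappa$. So $\psi_t\ge1-\kappa$ on $[N]$, and $S=\sum_{t\le N}\psi_t\ge7N/8$. For $t>N$ put $w_t=-\psi_t/S$. These weights sum to one, although some may be negative. Take $\phi=\sum_{t>N}w_t\theta_t$.

The total variation of $\psi$ is at most $B$, and $|\psi_T|\le1+B$. Summation by parts therefore gives, for any real numbers $z_t$,
\[
\Big|\sum_{t>N}w_tz_t\Big|\le\frac{1+2B}S\max_j\Big|\sum_{t=N+1}^jz_t\Big|\le\frac{3B}N\max_j\Big|\sum_{t=N+1}^jz_t\Big|.
\]
Apply this with $z_t=\sum_{s\le k}v_s^\top(\theta_s-\theta_t)$ for each $k\le N$, and then with $z_t=y^\top(\theta_t-\theta_+)$. We obtain
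\begin{equation}
\label{eq:abel}
W^*\le3BTZ,\qquad a\,|y^\top(\phi-\theta_+)|\le3BY.
\end{equation}

\textbf{The early cumulative drift.} By the definition of $\phi$ and summation by parts,
\[
\sum_{t=1}^T\psi_t\theta_t=\sum_{t\le N}\psi_t(\theta_t-\phi)=\psi_NX_N-\sum_{t<N}(\psi_{t+1}-\psi_t)X_t.
\]
Taking seminorms and using Lemma \ref{lem:noreturn},
\[
T\tau\ge(1-\kappa)\|X_N\|-\kappa\max_{t\le N}\|X_t\|\ge(1-4\kappa)\|X_N\|-W^*-CT\delta.
\]
Since $1-4\kappa\ge1/2$, inequality \eqref{eq:abel} yields
\begin{equation}
\label{eq:XN}
\frac{\|X_N\|}T\le\frac\tau{1-4\kappa}+6BZ+C\delta.
\end{equation}

\textbf{The challengers.} Let $u\in\U_{\hat x}$. By (E2) for the late window, $u^\top\theta_+\le M+C\delta$. By (E1) and the choice of $y$, $a\,u^\top\otheta_N\le F+C\delta$. Hence
\begin{equation}
\label{eq:split}
u^\top\otheta_T=a\,u^\top\otheta_N+(1-a)u^\top\theta_+\le F+(1-a)M+C\delta.
\end{equation}
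Next, $F=a\,y^\top\phi+y^\top X_N/T$, and $y^\top\theta_+\le M+C\delta$ because $y\in\U_{\hat x}$. By \eqref{eq:abel} and \eqref{eq:XN},
\[
F\le aM+3BY+6BZ+\frac\tau{1-4\kappa}+C\delta.
\]
In \eqref{eq:split}, write $F=\omega F+(1-\omega)F$ and apply this bound to the second part. The coefficient of $M$ becomes $1-\omega a$. Since $Y,Z\ge0$, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

In each case we choose $\ell$ and work on the event of Lemma \ref{lem:event}. If the chosen $\ell$ is less than $\log(2K)$, the claimed bound exceeds one and there is nothing to prove.

\textbf{Stationary environments.} By Hoeffding's inequality, $\A$ is offered fewer than $N/4$ rounds with probability at most $e^{-N/8}$. The roles are drawn independently of everything else, so $\A$ faces the given stationary environment. Thus $\P(\hat x\ne x_{(1)})\le\mathrm{err}_\A(N/4)+e^{-N/8}$.

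If $\hat x=x_{(1)}$, then $u^\top\theta\le-\gamma$ for every $u\in\U_{\hat x}$. So $M\le-\gamma$ and $F\le-a\gamma$. Also $Y=Z=0$, and therefore $D\le-\gamma$. Take $\ell=cT\gamma^2/(1/a+\omega^2ad)$ with $c$ small. Then (E3) gives $\widehat D\le0$, and the candidate is accepted. Finally, $\gamma\le1$ implies $e^{-N/8}\le e^{-\ell}$ for $c\le1/8$, and $\gamma^2\ge1/\rho^*$ by \eqref{eq:gamma}.

\textbf{Non-stationary environments.} Take $\ell=cT\zeta^2/(d+1/a)$ with $c$ small. Then $21\sqrt{d\ell/T}<\zeta\le\gamma$. By (E1), $m_T(u)<0$ for every $u\in\U_{x_{(1)}}$, so $\argmax_xx^\top\htheta_T=x_{(1)}$.

It remains to show that a wrong candidate is rejected. If $\hat x\ne x_{(1)}$, then $\max_{u\in\U_{\hat x}}u^\top\otheta_T\ge\gamma$. Lemma \ref{lem:certificate} and (E3) give
\[
\widehat D\ge\zeta-C\sqrt{(d+1/a)\ell/T}>0,
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:price}}

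The choice of $N$ gives $1/(16BP)\le a\le1/(8BP)$. Hence $N/4\ge T/(64BP)$ and $4Ba\le1/(2P)\le\eps/2$. If $\omega>0$, then $P=\eps\sqrt d$ and $\omega^2ad\le4\eps^2d/(8BP)\le P$. In all cases $1/a+\omega^2ad\le CP$, which gives the stationary bound.

Now take an environment in $\mathcal C_\beta$. We claim that $(1-\omega)\tau\le(1-\eps)\gamma$. If $\omega=0$, this holds because $\beta=1-\eps$. If $0<\omega<1$, then $\omega=2\eps$ and $\beta\le1+\eps$, and we use $(1-2\eps)(1+\eps)\le1-\eps$. If $\omega=1$, the left side is zero. Consequently
\[
\zeta\ge\Big(1-\frac{1-\eps}{1-\eps/2}\Big)\gamma\ge\frac{\eps\gamma}2\ge\frac{\eps\Delta_{(1)}}4.
\]
Since $1/a\le16B\sqrt d$, the non-stationary bound follows.

Thus \CR\ is robust to $\mathcal C_\beta$, and its stationary exponent is at least $\frac cP\min\{e_\A,1/\rho^*\}$. This proves $\Price_d(\mathcal C_\beta)\le CP$. The middle inequality follows from $\mathcal L_\beta\subseteq\mathcal C_\beta$. The first follows from Theorem \ref{thm:lower} and \eqref{eq:easy}. \qed

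\section{PROOFS OF THE LOWER BOUNDS}
\label{app:lower}

We use the instances $\theta^i$ of Section \ref{sec:lower}. Consider a sequence $h\in\R^T$ with
\begin{equation}
\label{eq:h}
\frac1T\sum_th_t\ge2\Delta,\qquad|\Delta-h_t|\le\frac14\quad\text{for all }t.
\end{equation}
Let $\mathcal E^i$ be the environment with $\theta_t=\theta^i-h_t\mathbf e_i$ and rewards in $\{-\frac12,\frac12\}$. Its best arm is arm $1$, with gap at least $\Delta$. In any round where $h_t=g$, the environments $\mathcal E^2,\dots,\mathcal E^d$ have the same parameter.

\begin{lemma}
\label{lem:hidden}
Let $\A'$ be robust to a class $\mathcal C$. Suppose that for every large $T$ there are $n\le T$ and a sequence $h$ satisfying \eqref{eq:h} such that all $\mathcal E^i$ belong to $\mathcal C$, and the law of $(x_1,\dots,x_n)$ under $\mathcal E^i$ does not depend on $i$. Then
\[
\min_ie_{\A'}(\theta^i)\le11\limsup_{T\to\infty}\frac VT,\qquad\text{where }V=\frac1{d-1}\sum_{t\le n}h_t^2+\sum_{t>n}h_t^2.
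\]
\end{lemma}

\begin{proof}
The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))\le\frac{16}3(p-q)^2$ for $q\in[\frac14,\frac34]$. Let $\mathrm{KL}_i$ be the divergence of the law of the interaction under $\mathcal E^i$ from its law under $\theta^i$. The chain rule gives
\[
\mathrm{KL}_i\le\frac{16}3\sum_t\P_{\mathcal E^i}(x_t=\mathbf e_i)\,h_t^2.
\]
For $t\le n$, these probabilities sum over $i$ to at most one. Averaging over $i$ shows that $\mathrm{KL}_i\le\frac{16}3V$ for some $i$.

For this $i$, let $p$ and $q$ be the probabilities of recommending arm $1$ under $\mathcal E^i$ and under $\theta^i$. Robustness gives $p\ge1/2$ for large $T$. By data processing, $\mathrm{KL}_i\ge\mathrm{kl}(p,q)\ge\frac12\log(1/q)-\log2$. Arm $1$ is wrong under $\theta^i$, so the error probability there is at least $q\ge\frac14e^{-11V}$. Some index $i$ is selected for infinitely many $T$, and the claim follows.
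\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\alpha=\min\{1,2/P\}$ and $n=\lceil\alpha T\rceil$. Put $h_t=g$ for $t\le n$ and $h_t=0$ afterwards. Since $P\le\sqrt d$ and $d\ge16$, we have $g\alpha\ge2\Delta$, so \eqref{eq:h} holds. The first $n$ pulls have the same law under every $\mathcal E^i$.

If $\alpha=1$, then $\mathcal E^i$ is stationary and lies in $\mathcal L_0$. Otherwise, as $T\to\infty$,
\[
\Big\|\frac1T\sum_t\psi_t^{\rm lin}\theta_t\Big\|=\frac g2\cdot\frac{n(T-n)}{T(T-1)}\to\frac{g\alpha}2(1-\alpha),\qquad
\gamma=\frac{gn/T-\Delta}2\to\frac{g\alpha}2\Big(1-\frac1{\alpha\sqrt d}\Big).
\]
So $\mathcal E^i\in\mathcal L_\beta$ for large $T$, provided that
\begin{equation}
\label{eq:feasible}
\beta\Big(1-\frac1{\alpha\sqrt d}\Big)>1-\alpha.
\end{equation}

If $\beta\le1+d^{-1/4}$, then $\alpha=2\eps$, $\beta\ge1-\eps$ and $1/(\alpha\sqrt d)\le\eps/2$. The left side of \eqref{eq:feasible} is at least $(1-\eps)(1-\eps/2)>1-2\eps$.

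If $\beta>1+d^{-1/4}$, then $\beta\ge1+\eps$ and $1/(\alpha\sqrt d)=\eps/2$. The left side is at least $(1+\eps)(1-\eps/2)\ge1$.

Thus Lemma \ref{lem:hidden} applies in all cases, with $V=g^2n/(d-1)\le2\Delta^2n$. It gives the bound $22\alpha\Delta^2\le44\Delta^2/P$. \qed

\subsection{Proof of Theorem \ref{thm:dichotomy}}

Both the class and the two cases depend only on the span of the $f_j$. If the span is zero, then $\mathcal F=\mathcal C_\infty$ and Theorem \ref{thm:price} applies. Otherwise we may take the $f_j$ orthonormal in $L^2[0,1]$. Let $\Lambda$ be a Lipschitz constant of $f=(f_1,\dots,f_q)$ in the Euclidean norm $|\cdot|$, and put
\[
\xi_t=f(t/T)-\frac1T\sum_sf(s/T)\in\R^q.
\]
Then $\sum_t\xi_t=0$, and $\mathcal F$ is defined by $\sum_t\xi_t\theta_t^\top=0$. Since $f$ has integral zero, $|\xi_t-f(t/T)|\le\Lambda/T$.

Suppose that $f_j(0)\ne0$ for some $j$. For large $T$, the sequence $\xi_{t,j}/\xi_{1,j}$ is a test with $B=\max\{2,2\Lambda/|f_j(0)|\}$. Hence $\mathcal F\subseteq\mathcal C_0$ for large $T$, and Theorem \ref{thm:price} gives price $O(1)$.

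Suppose now that $f(0)=0$, so that $|\xi_t|\le2\Lambda t/T$. The upper bound $O(\sqrt d)$ is Theorem \ref{thm:price} with $\beta=\infty$. For the lower bound, take $d$ large in terms of $f$, and then take $T$ large. Let $n=\lceil3T/\sqrt d\rceil\le4T/\sqrt d$, and define
\[
\Gamma=\frac1T\sum_{t>n}\xi_t\xi_t^\top,\qquad z=\frac gT\sum_{t\le n}\xi_t.
\]
As $T\to\infty$, $\Gamma$ tends to $I-\int_0^{3/\sqrt d}ff^\top$. We may therefore assume $\Gamma\succeq I/2$. Also $|z|\le2\Lambda g(n/T)^2\le32\Lambda\Delta/\sqrt d$.

Put $h_t=g$ for $t\le n$ and $h_t=-\xi_t^\top\Gamma^{-1}z$ for $t>n$. Then $\sum_t\xi_th_t=0$, so every $\mathcal E^i$ is in $\mathcal F$. For $t>n$ and large $d$,
\[
|h_t|\le128\Lambda^2\Delta/\sqrt d\le\Delta d^{-1/4}.
\]
The average of $h$ is thus at least $3\Delta-\Delta$, and \eqref{eq:h} holds. The first $n$ pulls have the same law under every $\mathcal E^i$. Finally,
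\[
V\le2\Delta^2n+T\Delta^2/\sqrt d\le9T\Delta^2/\sqrt d.
\]
Lemma \ref{lem:hidden} and \eqref{eq:easy} give $\Price_d(\mathcal F)\ge\sqrt d/792$. \qed

\subsection{Proof of Theorem \ref{thm:batch}}

We cancel the trend of the initial step by an oscillation placed inside one batch, where the learner cannot react to it.

Let $n_0=\lfloor Td^{-1/4}\rfloor$ and $b=\lfloor n_0/(2R)\rfloor$. For large $T$, we have $b\ge Td^{-1/4}/(3R)$. Some batch contains at least $2b$ of the first $n_0$ rounds. Let it begin in round $t_0+1$, and put $n=t_0+2b\le n_0$ and $z=t_0+b+\frac12$. Define
\[
h_t=\begin{cases}g&t\le t_0,\\ \mu-\mu'&t_0<t\le t_0+b,\\ \mu+\mu'&t_0+b<t\le n,\\0&t>n,\end{cases}
\qquad\text{where}\qquad
\begin{aligned}
\mu&=\frac{2\Delta T-gt_0}{2b},\\
\mu'&=\frac{\Delta T(T+1-2z)+g\sum_{t\le t_0}(z-t)}{b^2}.
\end{aligned}
\]
Direct summation gives
\[
\sum_th_t=2\Delta T,\qquad\sum_t(t-z)h_t=\mu'b^2-g\sum_{t\le t_0}(z-t)=\Delta T(T+1-2z).
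\]
It follows that $\sum_t(T+1-2t)h_t=0$. So every $\mathcal E^i$ has zero linear trend and belongs to $\mathcal L_0$.

Since $gn_0^2\le\Delta T^2$, we have $|\mu|\le\Delta T^2/b^2$ and $|\mu'|\le2\Delta T^2/b^2$. On $(t_0,n]$ this gives
\[
|h_t|\le3\Delta T^2/b^2\le27R^2\sqrt d\,\Delta.
\]
The assumption on $\Delta$ then ensures \eqref{eq:h}.

The first $n$ pulls depend only on the learner's internal randomness and on the rewards up to round $t_0$. The environments $\mathcal E^i$ coincide in those rounds, so Lemma \ref{lem:hidden} applies. Here
\[
V\le\frac1{d-1}\Big(g^2n_0+\frac{18\Delta^2T^4}{b^3}\Big)\le\frac{487R^3d^{3/4}}{d-1}\Delta^2T\le520R^3d^{-1/4}\Delta^2T,
\]
which proves the theorem. \qed

\end{document}
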